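\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zs}{z^\star}

\title{\bf One entry to spare:\\ nonparametric matrix completion\\ from $r+1$ entries per column}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take an arbitrary $d\times N$ matrix and reveal $r+1$ random entries of each column. We show that if a non-degenerate $r$-dimensional $C^k$ manifold \emph{fits} these entries to precision $\eps$, in a well-conditioned way, and $N\gtrsim d\,\eps^{-r/k}$, then the matrix \emph{lies} within $O(\eps)$ of the fitted one, outside a small fraction of its entries. Nothing is assumed about the data.

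When the columns are drawn from such a manifold, we complete the matrix in polynomial time with error $O((d/N)^{k/r})$, again outside a small fraction of entries.

This rate cannot be improved even if the latent position of every column is disclosed, and $r$ entries per column do not suffice even if the manifold is disclosed.
\end{abstract}

\section{Prologue}

Someone is shown a few entries of each column of a data matrix, and returns with a smooth $r$-dimensional surface that passes through all of them. Should we believe that the columns lie on it?

Placing a column on the surface uses up $r$ of its entries. If only $r+1$ were shown, a single entry is left to check with, and the surface was chosen by someone who had already seen that entry. There are two evident reasons for doubt.

\begin{example}
Fill in the missing entries in any way. A long enough curve passes through all $N$ resulting columns. So the complexity of the surface must be small compared with the amount of data. $\blacksquare$
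\end{example}

\begin{example}\label{ex:three}
A curve through $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ fits any two entries of $(1,1,1)$, although it need not come near that vector. Repeating each coordinate $d/3$ times gives the same situation in $\R^d$. Here more data do not help. The trouble is that distinct points of the curve share a third of their entries. $\blacksquare$
\end{example}

We will see that, for well-conditioned fits, there is no third reason.

\section{Introduction}

Pimentel-Alarc\'on \cite{source} asked when incomplete data that fit a subspace must lie in it. He studied generic data from a union of $r$-dimensional subspaces, observed on $r+1$ entries per vector. He closed by asking how to identify the model from finitely many incomplete vectors, and whether such ideas reach beyond linear equations.

We take up these questions for random observation patterns and models of the form
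\[
X_{ji}\approx f_j(z_i),\qquad j=1,\dots,d,\quad i=1,\dots,N .
\]
Both the points $z_i\in\R^r$ and the smooth functions $f_j$ are unknown. Such a matrix can have full rank, and its columns need not satisfy any polynomial equation of low degree.

\subsection{Insight}

If the $z_i$ were known, each row would be an interpolation problem with about $N/d$ samples in $r$ variables. For $C^k$ functions its error would be of order $(d/N)^{k/r}$. Informally, our results say the following.

\begin{framed}
\noindent With $r+1$ entries per column, not knowing the latent points costs only a constant factor in the error, even for a polynomial-time algorithm.
\end{framed}

The constants do not depend on $d$, so a fixed accuracy requires only $O(d)$ columns. In that regime a typical observation pattern occurs once, and there is no way to learn the coordinate projections of the manifold one at a time.

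\subsection{The essence}

Two facts drive the proofs. First, for any vector whatsoever, a non-degenerate model is hardly more likely to fit it \emph{wrongly} than not to fit it at all. Second, when a row is regressed on latent points estimated from other rows, the bias is the same for all rows: it is a change of parametrization, which does not move the manifold.

\subsection{Organization of the document}

Earlier work is discussed in \S\ref{sec:pre}. Notation, assumptions and results follow in \S\S\ref{sec:setup}--\ref{sec:res}. We prove that fitting implies lying in \S\ref{sec:spare}, give the algorithm in \S\S\ref{sec:rough}--\ref{sec:zoom}, and prove the lower bounds in \S\ref{sec:lower}.

\section{Preamble}\label{sec:pre}

\begin{description}
\item[Subspaces.] For generic subspaces and unions of them, completion from $r+1$ entries per column is studied in \cite{source,pbn,scmd}. A converse to low-rank completion is given in \cite{converse}. These results concern finitely many parameters and generic data.

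\item[Varieties and general sets.] Ongie et al.\ \cite{variety,tensor} complete matrices whose columns lie on a variety by lifting them to polynomial features. The guarantees in \cite{tensor} use many columns per pattern, and the quadratic lift needs about $r\sqrt K$ entries per column for $K$ subspaces. Tachella, Chen and Davies \cite{tcd} identify an $r$-dimensional set from $G$ generic linear operators with more than $r+d/G$ rows each. They assume that the whole image of the set under each operator is known, and leave sample complexity aside.

\item[Latent variable models.] Models like ours are treated by spectral, least squares and nearest neighbor methods in \cite{chatterjee,gao,xu,borgs,li}. Those results tolerate noise of constant size, which ours do not average out. They need the number of observed entries per column to tend to infinity.
\end{description}

To our knowledge, no earlier result gives consistent nonparametric completion from $r+1$ random entries per column as soon as $N/d\to\infty$, with or without an efficient algorithm.

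Several ingredients are borrowed. The counting in Lemma~\ref{lem:wrong} follows the Johnson-bound arguments of low-degree testing \cite{rs,razsafra}. Pairs of entries are used to learn the geometry of the rows in one-sided matrix completion \cite{cao,zhang} and in learning mixtures \cite{lrss}. Our refinement combines alternating estimation on fresh samples \cite{jain} with local polynomial fitting, as used for complete data on manifolds in \cite{aamari}.

\section{Setup}\label{sec:setup}

Fix integers $r\ge1$, $k\ge2$, $K\ge1$ and a number $\kappa\ge1$. All constants may depend on these four parameters, and never on $d$ or $N$.

We write $|\cdot|$ for the Euclidean norm, $B(w,t)$ for a closed ball, and $\sigma(T)$ for the least singular value of a square matrix. For $v\in\R^d$ we put $\|v\|=|v|/\sqrt d$. The uniform probability measure on the $d$ rows is $\nu$.

\subsection{Models}

The latent space is $Z=\bigcup_{l=0}^{K-1}([0,1]^r+2le_1)$. Thus $K>1$ allows a union of manifolds. Let $Q=[-1,2K]^r$, and let $\cH$ be the set of $f\in C^k(Q)$ whose partial derivatives of orders $0,\dots,k$ are bounded by $1$. These functions are $\sqrt r$-Lipschitz. A \emph{model} is a map $F=(f_1,\dots,f_d)\in\cH^d$.

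\begin{definition}[Non-degenerate model]
A model belongs to $\cF(\gamma)$ if, for all distinct $z,z'\in Z$ and all $t>0$,
\begin{equation}\label{eq:nd}
\nu\{j:\ |f_j(z)-f_j(z')|\le t|z-z'|\}\le\kappa\sqrt t+\gamma .
\end{equation}
\end{definition}

This says that distinct points of the manifold differ in nearly all coordinates. It is a quantitative counterpart of the non-degeneracy in \cite{source}, and for small $\gamma$ it excludes Example~\ref{ex:three}.

\begin{example}
Let the rows be independent copies of a random $f\in\cH$ that satisfies $\Pr(|f(z)-f(z')|\le t|z-z'|)\le\kappa\sqrt t$. Then, for each $\gamma>0$, $F\in\cF(\gamma)$ with probability tending to $1$ as $d\to\infty$. Indeed, the difference quotients form a totally bounded family of functionals on $\cH$, so it suffices to apply the law of large numbers to finitely many triples $(z,z',t)$. $\blacksquare$
\end{example}

\subsection{Fitting incomplete vectors}

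An \emph{observation} is a list $\omega$ of $r+1$ rows. We write $A$ for its first $r$ rows, and $F_A:Q\to\R^r$ for the corresponding coordinates of $F$.

\begin{definition}[To fit]
A point $z\in Z$ is an \emph{$(\eps,a)$-witness} for $y\in\R^d$ on $\omega$ if
\[
|y_j-f_j(z)|\le\eps\quad\text{for all }j\in\omega,
\qquad\text{and}\qquad \sigma(DF_A(z))\ge a .
\]
The model \emph{fits} $y$ on $\omega$ if a witness exists.
\end{definition}

Both conditions can be checked from the model and the observed entries.

We will often use the following form of the inverse function theorem. If $DH$ is within $\sigma(T)/2$ of an invertible matrix $T$ in operator norm throughout $B(w,t)$, then on that ball
\begin{equation}\label{eq:ift}
|H(w')-H(w'')|\ge\tfrac12\sigma(T)|w'-w''|,
\qquad H(B(w,t))\supset B\bigl(H(w),\tfrac12\sigma(T)t\bigr).
\end{equation}

\section{Assumptions}

\begin{description}
\item[A1.] Column $i$ is observed on a list $\omega_i$ of $r+1$ uniform random rows. All these rows are independent of each other and of the data.

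A row may be repeated. This sampling can be simulated from $r+1$ or more distinct random entries per column.

\item[A2.] The pairs $(z_i,x_i)$ of latent points and columns are independent and identically distributed. The density of $z_i$ on $Z$ lies between $1/\kappa$ and $\kappa$. For some unknown $F\in\cF(\gamma)$ and known $\tau\ge0$, we have $|X_{ji}-f_j(z_i)|\le\tau$ for all $j,i$.
\end{description}

Our first theorem uses only A1.

\section{Results}\label{sec:res}

\begin{framed}
\begin{theorem}[To fit is to lie]\label{thm:lie}
For all $a,\theta\in(0,1)$ there are $\gamma,C>0$ with the following property. Let $X$ be any real $d\times N$ matrix sampled as in A1, let $0<\eps\le1$, and suppose
\[
N\ge C\,d\,\eps^{-r/k}.
\]
With probability at least $1-e^{-\theta^2N/16}$, the following holds simultaneously for all $F\in\cF(\gamma)$, all $z_1,\dots,z_N\in Z$ and all $\delta\ge0$.

If $z_i$ is an $(\eps,a)$-witness for column $i$ on $\omega_i$ for all but $\delta N$ columns, then
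\[
|X_{ji}-f_j(z_i)|\le C\eps
\]
for all but a fraction $2\delta+\theta$ of the $dN$ entries.
\end{theorem}
\end{framed}

The theorem validates the output of any fitting procedure, on the very entries used for fitting. If $X$ is within $\eps$ of a matrix generated by a model in $\cF(\gamma)$, Lemma~\ref{lem:cond} shows that the true latent points are witnesses for most columns, provided $a$ and $\gamma$ are small. It remains to complete such a matrix efficiently.

\begin{framed}
\begin{theorem}[Completion in polynomial time]\label{thm:alg}
For every $\eta>0$ there are $\gamma,C>0$ and a randomized algorithm, running in time polynomial in $d$ and $N$, whose output under A1 and A2 satisfies
\[
\Pr\Bigl(|\hat X_{ji}-X_{ji}|>C\max\{\tau,(d/N)^{k/r}\}\Bigr)\le\eta
\]
for every column $i$ and a uniform random row $j$.
\end{theorem}
\end{framed}

We count real arithmetic operations, and treat semialgebraic problems of size independent of $d$ and $N$ as having constant cost. Apart from these, the algorithm uses semidefinite programming and least squares.

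\begin{framed}
\begin{theorem}[Nothing less will do]\label{thm:lower}
Let $K=1$, and let $\kappa$ be large enough in terms of $r,k$. There is $\eta_0>0$ such that, for each $\gamma\in(0,1/4]$, some $c,d_0>0$ have the following property. Let $N\ge d\ge d_0$, let $\tau=0$, and let the latent points be uniform.
\begin{enumerate}
\item[(i)] For every estimator, even one that is given the latent points, some $F\in\cF(\gamma)$ makes the error on a random entry at least $c(d/N)^{k/r}$ with probability at least $\eta_0$.
\item[(ii)] If only $r$ entries per column are sampled, there is $F\in\cF(\gamma)$ for which every estimator, even one that is given $F$, errs by at least $c$ on a random entry with probability at least $\eta_0$.
\end{enumerate}
\end{theorem}
\end{framed}

The term $\tau$ in Theorem~\ref{thm:alg} is needed too, since independent errors $\pm\tau$ on unobserved entries cannot be predicted.

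\section{One entry to spare}\label{sec:spare}

\subsection{What $r$ entries do}

\begin{lemma}\label{lem:cond}
Let $F\in\cF(\gamma)$ and $z\in Z$. For $r$ independent uniform rows $A$,
\[
\Pr\bigl(\sigma(DF_A(z))<a\bigr)\le C(a^{1/(2r)}+\gamma).
\]
\end{lemma}

\begin{proof}
Letting $z'\to z$ in \eqref{eq:nd} gives $\nu\{j:|\nabla f_j(z)\cdot v|<t\}\le\kappa\sqrt t+\gamma$ for every unit vector $v$. This holds first at interior points, and then on $Z$ by continuity. Draw the rows in turn, taking $v$ orthogonal to the gradients already drawn. Outside an event of probability $r(\kappa\sqrt t+\gamma)$, we get $|\det DF_A(z)|\ge t^r$. All singular values are at most $r$, so the least is then at least $t^r/r^{r-1}$.
\end{proof}

\begin{lemma}\label{lem:sheets}
For each $a>0$, $Z$ can be cut into $n_0=n_0(a)$ cubes with the following property. For any model and any $A$, if $z,z'$ lie in one cube and $\sigma(DF_A(z))\ge a$, then $|F_A(z)-F_A(z')|\ge a|z-z'|/2$.
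\end{lemma}

\begin{proof}
Second derivatives are bounded, so $DF_A$ varies by at most $a/2$ on small enough cubes. Integrate along the segment from $z$ to $z'$.
\end{proof}

\subsection{What the last entry does}

\begin{framed}
\begin{lemma}[Wrong fits and failed fits]\label{lem:wrong}
For all $a,\theta\in(0,1)$ there are $\gamma,C>0$ such that the following holds for every $F\in\cF(\gamma)$, $y\in\R^d$ and $\eps>0$. Draw $\omega$ as in A1, and an independent uniform row $j$. Then
\begin{multline*}
\Pr\bigl(\text{some $(\eps,a)$-witness $z$ has }|y_j-f_j(z)|>C\eps\bigr)\\
\le\Pr\bigl(\text{there is no $(\eps,a)$-witness}\bigr)+\theta .
\end{multline*}
\end{lemma}
\end{framed}

\begin{proof}
Put $\beta=\theta/(2n_0+5)$ and $C_1=1+4r/a$. For $w\in Z$ let
\[
I(w)=\{j:|y_j-f_j(w)|\le C_1\eps\},
\]
and call $w$ \emph{heavy} if $\nu(I(w))\ge\beta$.

\emph{Witnesses are usually near heavy points.} Given $A$, consider the points $z\in Z$ with $\sigma(DF_A(z))\ge a$ and $|y_j-f_j(z)|\le\eps$ for all $j\in A$. Choose a representative of this set in each cube of Lemma~\ref{lem:sheets} that meets it. Every witness is within $4\sqrt r\eps/a$ of a representative $w$, and then $\omega\subset I(w)$.

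Let $\mathcal L$ be the event that the last row of $\omega$ lies in $I(w)$ for some representative that is not heavy. The representatives do not depend on that row, so $\Pr(\mathcal L)\le n_0\beta$. Outside $\mathcal L$, every witness is within $C_1\eps$ of a heavy point.

\emph{Heavy points form few clusters.} If $|w-w'|\ge R\eps$, then \eqref{eq:nd} gives
\[
\nu(I(w)\cap I(w'))\le\kappa\sqrt{2C_1/R}+\gamma\le\beta^2/5
\]
for large $R$ and small $\gamma$. There cannot be $m=\lceil2/\beta\rceil\le3/\beta$ heavy points at mutual distance at least $R\eps$. If there were, the union of their sets would have measure at least $m\beta-m^2\beta^2/10>1$. Hence, outside $\mathcal L$, all witnesses lie in at most $3/\beta$ balls of radius $(R+C_1)\eps$, whose centers lie in $Z$ and do not depend on $\omega$.

\emph{Separating the clusters.} Fix a large number $S$. As long as two centers are closer than $S$ times the common radius, delete one of them and multiply the radius by $S+1$. This preserves the covering. It ends with a radius $R'\eps$, where $1\le R'\le(S+1)^{3/\beta}(R+C_1)$, and centers $w_l$ at mutual distance at least $SR'\eps$. Put
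\[
J_l=\{j:|y_j-f_j(w_l)|\le2\sqrt rR'\eps\},\qquad\alpha_l=\nu(J_l).
\]
By \eqref{eq:nd}, two of these sets overlap in measure at most $\kappa(4\sqrt r/S)^{1/2}+\gamma$. Choose $S$ and $\gamma$ to make this at most $\beta^3$. Then $\sum_l\alpha_l\le1+5\beta$.

\emph{Counting.} If a witness $z$ is within $R'\eps$ of $w_l$, then $\omega\subset J_l$. Moreover, $|y_j-f_j(z)|\le3\sqrt rR'\eps$ for all $j\in J_l$. Take $C$ to be the resulting upper bound on $3\sqrt rR'$, and call the event on the left of the lemma a wrong fit. We obtain
\[
\Pr(\text{fit})\le n_0\beta+\sum_l\alpha_l^{r+1},\qquad
\Pr(\text{wrong fit})\le n_0\beta+\sum_l\alpha_l^{r+1}(1-\alpha_l).
\]
For $0\le\alpha\le1$ we have $\alpha^{r+1}(2-\alpha)\le\alpha^2(2-\alpha)\le\alpha$. So these two probabilities sum to at most $2n_0\beta+1+5\beta=1+\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lie}}

By the theorem of Kolmogorov and Tikhomirov \cite{kt}, $\cH$ can be partitioned into $\exp(C\eps^{-r/k})$ sets of diameter at most $\eps$ in the supremum norm. It is also totally bounded in $C^1(Q)$. At the price of a constant factor, we may therefore require that gradients in the same set differ everywhere by at most $a/(2\sqrt r)$.

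Take $d$-fold products of these sets, and choose a member of $\cF(\gamma)$ from each product that contains one. This gives at most $\exp(C'd\eps^{-r/k})$ models $F'$. For each $F\in\cF(\gamma)$ one of them is within $\eps$ of $F$ in every row, and every $(\eps,a)$-witness for $F$ is a $(2\eps,a/2)$-witness for it.

Let $\gamma$ and $C_2$ be given by Lemma~\ref{lem:wrong} for $a/2$ and $\theta/2$. Fix $F'$. Let $U_i$ indicate that column $i$ has no $(2\eps,a/2)$-witness for $F'$. Let $V_i$ be the fraction of rows on which some such witness errs by more than $2C_2\eps$. The variables $V_i-U_i\in[-1,1]$ are independent, with means at most $\theta/2$. Hoeffding's inequality gives
\[
\Pr\Bigl(\sum_iV_i>\sum_iU_i+\theta N\Bigr)\le e^{-\theta^2N/8}.
\]
If $N\ge16C'\theta^{-2}d\eps^{-r/k}$, then with the probability stated in the theorem this event occurs for no $F'$.

Now take $F$ and $z_i$ as in the theorem, and the corresponding $F'$. We have $\sum U_i\le\delta N$, so $\sum V_i\le(\delta+\theta)N$. Discarding also the at most $\delta N$ columns for which $z_i$ is not a witness leaves only entries with error at most $(2C_2+1)\eps$. \qed

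\section{Roughly, at first}\label{sec:rough}

We now assume A1 and A2, and put $\eps_\star=\max\{\tau,(d/N)^{k/r}\}$. We may suppose that $\eps_\star$ is below any prescribed constant, since otherwise the estimate $0$ satisfies Theorem~\ref{thm:alg}.

The algorithm completes one \emph{target} column $x^\star$ at a time, using the other columns for training. The target has latent point $\zs$ and first $r$ rows $A^\star$. If an instruction below cannot be carried out, the algorithm returns $0$.

\subsection{Few kinds of rows}

Let $\|g\|_Z$ be the larger of the supremum and the Lipschitz constant of $g$ on $Z$.

\begin{lemma}\label{lem:rows}
For all $\zeta,\theta>0$ there is $m$ such that the following holds when $\eps_\star$ is small enough. From $\lfloor N/4\rfloor$ columns one can, in polynomial time, select $m$ rows and assign one of them, $\ell(j)$, to each row $j$, so that with probability at least $1-\theta$,
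\[
\nu\{j:\|f_j-f_{\ell(j)}\|_Z>\zeta/2\}\le\zeta .
\]
\end{lemma}

\begin{proof}
Let $\Delta_{jj'}=\E(f_j(z)-f_{j'}(z))^2$. The first two sampled rows $j,j'$ of a column supply the bounded response $(x_j-x_{j'})^2$, whose conditional mean is $\Delta_{jj'}+O(\tau)$. Fit these responses by least squares over the class
\[
\bigl\{(|v_j-v_{j'}|^2)_{j,j'}:\ v_j\in\R^d,\ |v_j|\le1\bigr\},
\]
which contains $\Delta$. This is a semidefinite program, and we solve it to accuracy $1/N$.

We bound the error as in \cite{ss}. The entries of a matrix in the class are inner products of two families of bounded vectors. By Grothendieck's inequality, the class lies in a constant multiple of the convex hull of the at most $4^d$ rank-one sign matrices. Its Rademacher complexity is thus $O(\sqrt{d/N})$. Symmetrization and contraction give, for the fitted matrix and a fresh uniform pair of rows,
\begin{equation}\label{eq:dist}
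\E(\hat\Delta_{jj'}-\Delta_{jj'})^2\le C(\sqrt{d/N}+\tau).
\end{equation}

The set $\cH$ is relatively compact in $C^1(Q)$, and the latent density is bounded below. So there is $\zeta'>0$ such that $\Delta_{jj'}\le3\zeta'$ implies $\|f_j-f_{j'}\|_Z\le\zeta/2$. Partition $\cH$ into $n_1$ sets of supremum diameter at most $\sqrt{\zeta'}$.

Select $m$ independent uniform rows, and let $\ell(j)$ minimize $\hat\Delta_{j\ell}$ among them. A random row $j$ shares its set with a selected row, except with probability $n_1/m$. By \eqref{eq:dist}, its $m$ estimated distances are all correct within $\zeta'$, except with probability $Cm(\sqrt{d/N}+\tau)/\zeta'^2$. Outside these events $\Delta_{j\ell(j)}\le3\zeta'$. Choose $m$, and then $\eps_\star$, to make the two probabilities sum to at most $\theta\zeta$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Few models to try}

\begin{lemma}\label{lem:coarse}
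Let $\eps_1>0$, and let $\gamma$ and $\eps_\star$ be small enough. In polynomial time one can compute a model $\tilde F\in\cF(1/4)$ from at most $N/2$ training columns, and then a point $u_0\in Z$ from the target, so that with probability at least $1-\eps_1$,
\begin{equation}\label{eq:coarse}
\max_{z\in Z}\min_{u\in Z}\|\tilde F(u)-F(z)\|\le\eps_1,
\qquad\|\tilde F(u_0)-F(\zs)\|\le\eps_1 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a small $\theta$. Choose $a$, and then $\gamma_1\le1/4$, so that the bound in Lemma~\ref{lem:cond} is at most $\theta$ and Lemma~\ref{lem:wrong} holds for $\cF(\gamma_1)$, with a constant $C_\theta$. Choose $\zeta$ with $(C_\theta+r+1)\zeta\le\theta$ and $\kappa\sqrt\zeta+\zeta\le\gamma_1/2$. Assume $\gamma\le\gamma_1/2$ and $\tau\le\zeta$.

Fix a finite $\zeta/2$-net of $\cH$ for $\|\cdot\|_Z$, consisting of polynomials in $\cH$. Apply Lemma~\ref{lem:rows}. Assign a net polynomial to each selected row in every possible way, and give row $j$ the polynomial of $\ell(j)$. This produces a bounded number of models. Keep those in $\cF(\gamma_1)$. Given the number of rows assigned to each selected row, this is a semialgebraic test of bounded size.

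On the event of Lemma~\ref{lem:rows}, one of the models is within $\zeta$ of $F$ in $\|\cdot\|_Z$ on all but a fraction $\zeta$ of the rows. It belongs to $\cF(\gamma+\zeta+\kappa\sqrt\zeta)$, so it is kept. For this model, the true latent point of a fresh column is a $(2\zeta,a)$-witness with probability at least $1-2\theta$.

Let $\tilde F$ be the kept model that fits the most columns in a second batch of size $\lfloor N/4\rfloor$. Since $N$ is large, except with total probability $2\theta$ it fits a fresh column with probability at least $1-3\theta$. Condition on such an $\tilde F$. Let $u_0$ be a witness for the target, or any point of $Z$ if there is none. Lemma~\ref{lem:wrong}, averaged over $y=x^\star$, gives
\[
\Pr\bigl(|\tilde f_j(u_0)-x^\star_j|>2C_\theta\zeta\bigr)\le7\theta .
\]
Hence $\E\|\tilde F(u_0)-F(\zs)\|^2\le C\theta$, with $C$ independent of $\theta$. For small $\theta$, this gives the second bound in \eqref{eq:coarse} with the required probability. It also gives the first, because $z\mapsto\min_u\|\tilde F(u)-F(z)\|$ is $\sqrt r$-Lipschitz and the density is bounded below.
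\end{proof}

\subsection{Matching the parametrizations}

The two models need not use the same latent coordinates. They are related near the target by a smooth map, which is used only in the analysis.

\begin{lemma}\label{lem:start}
There is $b\ge1$, depending only on $r,k,K,\kappa$, with the following property. Given $\rho,\theta>0$, take $h_0$ small enough, and then $\eps_1$ small enough. Suppose that $B(\zs,\rho)\subset Z$ and that \eqref{eq:coarse} holds. Let $p_j$ be the Taylor polynomial of degree $k-1$ of $\tilde f_j$ at $u_0$.

Then there is a map $\phi:B(u_0,h_0)\to Z$ whose derivatives of orders $1,\dots,k$ have norm at most $b$, with $\sigma(D\phi)\ge1/b$ and $|\phi(u_0)-\zs|\le h_0^{3/2}$. Moreover,
\[
|p_j-f_j\circ\phi|\le bh_0^k\quad\text{on }B(u_0,h_0)
\]
for all $j$ in a set of measure at least $1-\theta/4$. This set depends only on $F$, $\tilde F$ and $\zs$.
\end{lemma}

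\begin{proof}
Taking $t=(4\kappa)^{-2}$ in \eqref{eq:nd} shows that $\|F(z)-F(z')\|\ge c|z-z'|$ on $Z$, and likewise for $\tilde F$. Thus $DF(\zs)$ has a left inverse $P:(\R^d,\|\cdot\|)\to\R^r$ of bounded norm. The map $PF$ has a local inverse with bounded $C^k$ norm on a ball of fixed radius.

Choose $u(z)\in Z$ with $\|\tilde F(u(z))-F(z)\|\le\eps_1$, and let $u^\star=u(\zs)$. On a ball of fixed radius around $u^\star$, define
\[
\phi=(PF)^{-1}\circ P\tilde F .
\]
Its derivatives are bounded. For $z\in Z$ near $\zs$,
\begin{equation}\label{eq:gauge}
|u(z)-u^\star|\le C(|z-\zs|+\eps_1),\qquad\phi(u(z))=z+O(\eps_1).
\end{equation}
Apply this with $z=\zs+\sqrt{\eps_1}\,v$, where $|v|=1$. It shows that every unit vector is within $O(\sqrt{\eps_1})$ of the image under $D\phi(u^\star)$ of a bounded vector. So $\sigma(D\phi)\ge c$, and $\phi$ is bi-Lipschitz, on a ball of fixed radius around $u^\star$.

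For $u\in B(u^\star,2h_0)$, the point $z=\phi(u)$ lies in $B(\zs,\rho)$. Now \eqref{eq:gauge} gives $u(z)=u+O(\eps_1)$, and hence $\|\tilde F(u)-F(\phi(u))\|\le C\eps_1$. Apply Markov's inequality at each point of an $h_0^k$-net of $B(u^\star,2h_0)$. For small $\eps_1$, all but a fraction $\theta/4$ of the rows satisfy $|\tilde f_j-f_j\circ\phi|\le Ch_0^k$ throughout that ball. We have not used $u_0$ so far.

Finally, \eqref{eq:coarse} gives $|u_0-u^\star|\le C\eps_1$. The remaining assertions follow from this and Taylor's theorem.
\end{proof}

\section{Closer and closer}\label{sec:zoom}

We repeatedly halve the ball around the target, dividing the error by $2^k$ each time. It suffices to obtain failure probability at most a fixed multiple of $\eta$, and we assume $\eta\le1/10$.

Choose $a$ so that, for small $\gamma$, Lemma~\ref{lem:cond} gives $\sigma(DF_A(z))\ge4ba$ with probability at least $1-\eta$. Choose $\rho$ so that every $DF_A$ varies by at most $a/(8b)$ on balls of radius $\rho$, and so that $B(\zs,\rho)\subset Z$ with probability at least $1-\eta$.

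In this section $C$, $c$, $M$ and all implied constants may depend on $\eta$. They do not depend on the following parameters, which are chosen afterwards in this order:
\[
\Lambda\text{ large},\quad\theta\le\eta/r\text{ small},\quad h_0\text{ small},\quad\eps_1\le\eta\text{ small},\quad\gamma\text{ small},\quad C_\star\text{ large}.
\]

\subsection{Impostors}

A column from a distant part of the manifold can share $r$ entries with a point near the target. We first show that most rows expose most such columns. For a fresh pair $(z,A)$, let
\[
T_A(z)=\{w\in Z:\ F_A(w)=F_A(z),\ \sigma(DF_A(w))\ge a/(8b)\}.
\]
This set has at most $C$ elements, by Lemma~\ref{lem:sheets}. Define measures on $Z$ by
\begin{align*}
\mu(E)&=\E\,\#(T_A(z)\cap E),\\
\mu_j(E)&=\E\,\#\{w\in T_A(z)\cap E:\ |w-z|\ge\rho/2,\ |f_j(w)-f_j(z)|\le h_0\}.
\end{align*}
Call row $j$ \emph{discerning} if $\mu_j(B(\zs,t))\le\theta t^r$ for every $t>0$.

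\begin{lemma}\label{lem:typical}
With probability at least $1-4\eta$, the target satisfies all of the following:
\begin{enumerate}
\item[(a)] $B(\zs,\rho)\subset Z$ and $\sigma(DF_{A^\star}(\zs))\ge4ba$;
\item[(b)] $\mu(B(\zs,t))\le Ct^r$ for every $t>0$;
\item[(c)] all but a fraction $\theta/4$ of the rows are discerning.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) fails with probability at most $2\eta$, by the choice of $a$ and $\rho$.

For a finite measure $\lambda$ on $\R^r$, the Hardy--Littlewood maximal inequality bounds the volume of $\{w:\sup_t t^{-r}\lambda(B(w,t))>s\}$ by $C\lambda(\R^r)/s$. Since $\mu(Z)\le C$ and $\zs$ has bounded density, (b) fails with probability at most $\eta$ for a suitable constant.

By \eqref{eq:nd}, the average of $\mu_j(Z)$ over $j$ is at most $C(\sqrt{h_0}+\gamma)$. So the expected fraction of rows that are not discerning is at most $C(\sqrt{h_0}+\gamma)/\theta\le\eta\theta/4$. Markov's inequality handles (c).
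\end{proof}

\subsection{One step}

A \emph{state} consists of a radius $h\le h_0$, a center $u_0$, and polynomials $p_1,\dots,p_d$ of degree less than $k$. Write $B=B(u_0,h)$ and $\eps=\Lambda h^k$. Given a fresh batch of $N'$ columns, put $n=N'h^r/d$ and proceed as follows. The constant $M$ is fixed in the proof below.

\begin{framed}
\begin{enumerate}
\item \emph{Place.} A column is a \emph{candidate} if $\sigma(Dp_A(u_0))\ge a$ and $p_A(U)=x_A$ has a solution $U\in B$. Choose a solution by a fixed rule.
\item \emph{Ration.} Go through the candidates in order. Admit each one unless its list $A$ contains a \emph{saturated} row, meaning a row that already occurs in the lists $A$ of $\lceil n/\sqrt\theta\rceil$ admitted columns.
\item \emph{Regress.} For each $j$, take the admitted columns whose last row is $j$ and which satisfy $|x_j-p_j(U)|\le M\eps$. Let $p'_j$ be a least squares fit to their pairs $(U,x_j)$ among polynomials of degree less than $k$.
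\item \emph{Recenter.} Let $u_1$ be the position that step 1 assigns to the target. The new state is $(h/2,u_1,p')$.
\end{enumerate}
\end{framed}

\begin{definition}[Valid state]
A state is \emph{valid}, with map $\phi:B\to\R^r$ and set of rows $\cG$, if:
\begin{description}
\item[V1.] the derivatives of $\phi$ of orders $1,\dots,k$ have norm at most $2b$, and $\sigma(D\phi)\ge1/(2b)$;
\item[V2.] $|\phi(u_0)-\zs|\le h^{3/2}$;
\item[V3.] $|p_j-f_j\circ\phi|\le\eps$ on $B$ for every $j\in\cG$;
\item[V4.] $\cG$ consists of discerning rows, contains $A^\star$, and has measure at least $1-\theta$.
\end{description}
\end{definition}

\begin{framed}
\begin{lemma}[Contraction]\label{lem:step}
Fix a target satisfying (a)--(c) and a valid state, with $\tau\le h^k$ and $n\ge1$. Then $u_1$ exists, $B(u_1,h/2)\subset B$, and
\[
|p_j(u_1)-x^\star_j|\le M\eps\qquad\text{for all }j\in\cG .
\]
There is a map $\phi'$, independent of the batch, with $\|\phi'-\phi\|_{C^k(B)}\le C\Lambda h$ and $|\phi'(u_1)-\zs|\le(h/2)^{3/2}$, such that for each $j\in\cG$,
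\[
\Pr\Bigl(\sup_B|p'_j-f_j\circ\phi'|>2^{-k}\eps\Bigr)\le\frac{C}{\theta n}.
\]
\end{lemma}
\end{framed}

\begin{proof}
\emph{Where candidates come from.} For $j\in\cG$, the difference between $p_j$ and the Taylor polynomial of degree $k-1$ of $f_j\circ\phi$ is $O(\eps)$ on $B$. As it is a polynomial, its gradient is $O(\eps/h)$ there. Thus, for $A\subset\cG$ and $u\in B$,
\begin{equation}\label{eq:deriv}
Dp_A(u)=DF_A(\zs)D\phi(u_0)+O(\Lambda h).
\end{equation}

Consider a candidate with $A\subset\cG$ and latent point $z$. By \eqref{eq:deriv} and V1, $\sigma(DF_A(\zs))\ge a/(4b)$. So \eqref{eq:ift} applies to $F_A$ on every ball inside $B(\zs,\rho)$. By V3, $|F_A(\phi(U))-F_A(z)|\le C\eps$. Hence there is a point
\begin{equation}\label{eq:w}
w\in T_A(z)\cap B(\zs,Ch)\qquad\text{with}\qquad|w-\phi(U)|\le C\eps .
\end{equation}

Call such a candidate \emph{genuine} if $z\in B(\zs,\rho)$, and an \emph{impostor} otherwise. Neither notion depends on the last row. For a genuine column, injectivity gives $z=w$. Therefore
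\[
\xi:=z-\phi(U)\quad\text{satisfies}\quad|\xi|\le C\eps .
\]
It follows that $|x_j-p_j(U)|\le M\eps$ for all $j\in\cG$, for a suitable constant $M$. This fixes $M$.

By \eqref{eq:w} and (b), a column is a candidate with $A\subset\cG$ with probability at most $Ch^r$. If an impostor passes the test in step 3 for a row $j\in\cG$, then $|w-z|\ge\rho/2$ and $|f_j(w)-f_j(z)|\le C\eps\le h_0$. Since $j$ is discerning, a column with last row $j$ is such an impostor with probability at most $C\theta h^r$.

\emph{There are enough genuine columns.} Suppose $A\subset\cG$ and $\sigma(DF_A(\zs))\ge4ba$. This has probability at least $1/2$, independently of $z$. By \eqref{eq:deriv}, $\sigma(Dp_A(u_0))\ge a$, and \eqref{eq:ift} applies to $p_A$ on $B$. Also,
\[
|p_A(u_0)-x_A|\le C(|z-\zs|+h^{3/2}).
\]
So the column is genuine whenever $|z-\zs|\le ch$. In particular the target is genuine, with $|u_1-u_0|\le Ch^{3/2}\le h/2$. This proves the first assertions of the lemma.

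Let $v(u)$ be the vector of monomials of degree less than $k$ in $(u-u_0)/h$, and let $\chi$ indicate that a fresh column is genuine. For genuine columns,
\[
(U-u_0)/h=D\phi(u_0)^{-1}(z-\zs)/h+O(\sqrt h).
\]
The density of $z$ is bounded below on $B(\zs,ch)$, and monomials are linearly independent on every ball. Consequently the matrix
\[
\Gamma=h^{-r}\,\E\bigl[\chi\,v(U)v(U)^{\mathsf T}\bigr]
\]
has all its eigenvalues between $c$ and $C$.

For a random variable $Y$ defined on genuine columns, let
\[
(\Pi Y)(u)=v(u)^{\mathsf T}\Gamma^{-1}h^{-r}\,\E[\chi\,v(U)Y].
\]
This is the population least squares polynomial. It reproduces polynomials in $U$ of degree less than $k$, and $\sup_B|\Pi Y|\le C\sup|Y|$.

\emph{The bias is a change of parametrization.} Define
\[
\phi'=\phi+\Pi\xi .
\]
The correction does not depend on $j$. It is a polynomial of degree less than $k$ and of size $O(\eps)$ on $B$, so its $C^k$ norm is $O(\eps/h^{k-1})=O(\Lambda h)$. Since the target is genuine, $|\phi'(u_1)-\zs|\le C\eps\le(h/2)^{3/2}$.

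For genuine columns and for $u\in B$, Taylor's theorem gives
\begin{align*}
x_j&=f_j(\phi(U))+\nabla f_j(\zs)\cdot\xi+O(h\eps+\tau),\\
f_j(\phi'(u))&=f_j(\phi(u))+\nabla f_j(\zs)\cdot(\Pi\xi)(u)+O(h\eps).
\end{align*}
The function $f_j\circ\phi$ is within $O(h^k)$ of a polynomial of degree less than $k$. Applying $\Pi$ to the first line therefore yields
\begin{equation}\label{eq:bias}
\sup_B|\Pi x_j-f_j\circ\phi'|\le C(h^k+h\eps).
\end{equation}

\emph{Rationing limits the rows outside $\cG$.} Each of the finitely many probabilistic bounds that follow fails with probability at most $C/(\theta n)$, by Chebyshev's inequality.

There are at most $Cnd$ candidates with $A\subset\cG$. By step 2, at most $\theta d\lceil n/\sqrt\theta\rceil\le2\sqrt\theta\,nd$ other candidates are admitted. So at most $Cnd$ columns are admitted, and at most $C\sqrt\theta\,d$ rows ever become saturated.

The saturated set is determined by earlier columns. While it obeys this size bound, the next column is genuine and rejected with conditional probability at most $C\sqrt\theta\,h^r$. Indeed, its latent point must lie in $B(\zs,Ch)$, and its independent list $A$ must meet the saturated set. Comparison with a binomial variable shows that at most $C\sqrt\theta\,nd$ genuine columns are rejected.

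Fix $j\in\cG$. The last rows are independent of steps 1 and 2. So at most $C\sqrt\theta\,n$ columns with last row $j$ are genuine and rejected, or admitted with $A\not\subset\cG$. At most $C\theta n$ impostors with last row $j$ pass the test in step 3. Hence the sample used for row $j$ differs in at most $C\sqrt\theta\,n$ columns from the set of all genuine columns with last row $j$. In both sets, all residuals $x_j-p_j(U)$ are bounded by $M\eps$.

\emph{The regression.} Sum $n^{-1}v(U)v(U)^{\mathsf T}$ over the genuine columns with last row $j$. The sum has mean $\Gamma$, and its entries have variance $O(1/n)$. The corresponding sum of $n^{-1}v(U)(x_j-p_j(U))$ has variance $O(\eps^2/n)$. Thus, over the sample actually used,
\begin{align*}
\frac1n\sum v(U)v(U)^{\mathsf T}&=\Gamma+O(\sqrt\theta),\\
\frac1n\sum v(U)(x_j-p_j(U))&=h^{-r}\,\E\bigl[\chi\,v(U)(x_j-p_j(U))\bigr]+O(\sqrt\theta\,\eps).
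\end{align*}
The normal equations give $\sup_B|p'_j-\Pi x_j|\le C\sqrt\theta\,\eps$. Together with \eqref{eq:bias},
\[
\sup_B|p'_j-f_j\circ\phi'|\le C\bigl(\Lambda^{-1}+\sqrt\theta+h\bigr)\eps .
\]
Our choices of $\Lambda$, $\theta$ and $h_0$ make this at most $2^{-k}\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

Start from the state $(h_0,u_0,p)$ supplied by Lemmas~\ref{lem:coarse} and~\ref{lem:start}, with $\Lambda\ge b$. Let $\cG$ consist of the discerning rows in the set given by Lemma~\ref{lem:start}. It has measure at least $1-\theta/2$, and it is defined without reference to $A^\star$. So, except with probability $6\eta$, the target satisfies (a)--(c) and the initial state is valid.

Put $h_l=2^{-l}h_0$, and let $L$ be the last index with $h_L\ge C_\star\eps_\star^{1/k}$. It exists because $\eps_\star$ is small, and $\tau\le h_L^k$. Perform steps $l=0,\dots,L-1$ on disjoint fresh batches of sizes
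\[
N_l=\bigl\lfloor2^{-(L-l)/2}N/10\bigr\rfloor .
\]
These use at most $N/4$ columns. Since $h_L^r\ge C_\star^rd/N$,
\[
n_l=N_lh_l^r/d\ge C_\star^r\,2^{(L-l)/2}/20 .
\]

After each step, replace $\phi$ by $\phi'$, and remove from $\cG$ the rows on which the last estimate of Lemma~\ref{lem:step} fails. Then V2 and V3 persist. The total change of $\phi$ in $C^k$ is $O(\Lambda h_0)$, so V1 persists too.

Only V4 can fail. Up to the first such failure, any given row is removed with probability at most
\[
q=\sum_l\frac{C}{\theta n_l}\le\frac{C'}{\theta C_\star^r}.
\]
The probability of losing more than a fraction $\theta/2$ of the rows, or a row of $A^\star$, is therefore at most $2q/\theta+rq$. Choose $C_\star$ to make this at most $\eta$.

In the final state, place the target at $u_1$ and return $(p_j(u_1))_{j=1}^d$. If the state is valid, Lemma~\ref{lem:step} bounds the error on $\cG$ by
\[
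M\Lambda h_L^k\le M\Lambda(2C_\star)^k\eps_\star .
\]
For a random row, the total failure probability is at most $8\eta$. There are $O(\log N)$ steps for each of the $N$ targets, so the running time is polynomial. \qed

\section{Nothing less will do}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Phi(z)=(z,(z_1-\frac12)^2)\in\R^{r+1}$ and $f^0_j=\langle g_j,\Phi\rangle$. Draw the $g_j$ uniformly from the ball $B(0,c_0)$, with $c_0$ so small that $2f^0_j\in\cH$. Empirical measures converge uniformly over slabs and balls. For large $d$, we can thus fix the $g_j$ with discrepancy as small as we please on these sets. Since $|\Phi(z)-\Phi(z')|\ge|z-z'|$, this gives $F^0\in\cF(\gamma/2)$ when $\kappa$ is large enough.

(i) Cut $Z$ into cubes of side $h=1/\lceil(N/d)^{1/r}\rceil$. For each row and cube, add to $f^0_j$ an independent random sign times $c_1h^k$ times a rescaled smooth bump. The bump is supported in that cube and equals $1$ on the concentric cube of half the side. The perturbation has all derivatives up to order $k$ bounded by $Cc_1$. For small $c_1=c_1(\gamma)$, every resulting model lies in $\cF(\gamma)$.

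Consider an entry $(j,i)$. With probability $2^{-r}$, the point $z_i$ lies where a bump equals $1$. Given $z_i$, the probability that no observed entry of row $j$ comes from its cube is at least
\[
(1-1/d)^{r+1}\bigl(1-(r+1)h^r/d\bigr)^N .
\]
This is bounded below in terms of $r$, because $Nh^r\le d$. On this event, the relevant sign is independent of everything the estimator sees. So the error is at least $c_1h^k$ with conditional probability at least $1/2$. Averaging over the signs, and using $h\ge\frac12(d/N)^{1/r}$, proves (i).

(ii) Use $F^0$ itself. With probability bounded below, the $r$ sampled vectors $g_j$ lie in small fixed balls around $\frac{c_0}2e_2,\dots,\frac{c_0}2e_{r+1}$. Then $F^0_A$ is close in $C^1$ to $\frac{c_0}2(z_2,\dots,z_r,(z_1-\frac12)^2)$. The latter map has the same value, and an invertible derivative, at $(\frac14,\frac12,\dots,\frac12)$ and $(\frac34,\frac12,\dots,\frac12)$.

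By \eqref{eq:ift}, $F^0_A$ maps neighborhoods of these two points diffeomorphically onto a common ball of fixed radius, with Jacobians bounded above and below. We can therefore couple two uniform latent points so that, with probability bounded below, they give the same observations and are at distance at least $1/4$. By \eqref{eq:nd}, their columns then differ by a constant in at least half of the rows. In each such row, any estimate is far from one of the two values. The other columns are independent of this one and give no further information.
\end{proof}

\section{Intuitively speaking}

Suppose a vector imitates several points of the manifold, the $l$-th on a fraction $\alpha_l$ of its entries. The first $r$ entries leave only a bounded list of positions, so the last entry rarely confirms a position that is not one of these points. Non-degeneracy makes the imitated sets of entries almost disjoint. The vector thus passes the test with probability about $\sum\alpha_l^{r+1}$, subject to $\sum\alpha_l\le1$. This is near $1$ only if one $\alpha_l$ is. In Example~\ref{ex:three} the three sets overlap, and the argument breaks down.

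The algorithm never recovers the latent points, which are not identifiable. Each step places the columns with errors as large as the current error of the model. The part of those errors that varies with the sampled rows averages out, and the part that does not is absorbed into $\phi$.

\section{Epilogue}

With one entry beyond the dimension, a smooth non-degenerate model can be validated on arbitrary data, and data drawn from such a model can be completed efficiently at the optimal rate. Unlike the conditions sought in \cite{source}, these guarantees concern random patterns and allow exceptional entries. Three questions remain.

\begin{description}
\item[Q1.] The exceptional fraction is arbitrary but fixed, and both $C$ and $\gamma$ depend on it. What is the best dependence, and what is the optimal rate for the mean error?
\item[Q2.] Our constants grow very quickly with $r$, particularly in the search of Lemma~\ref{lem:coarse}. Can a spectral or local method replace that search?
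\item[Q3.] Does Theorem~\ref{thm:lie} remain true without the condition $\sigma(DF_A(z))\ge a$ on witnesses?
\end{description}

\end{document}
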